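# Sharp Query Exponents for Robust Reinforcement Learning with Convex Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) with general utility minimizes the worst-case value of a function of the occupancy measure over a set of transition kernels. With one kernel, a smooth convex utility has to be queried only $\mathcal O(1/\epsilon)$ times. With a polyhedral ambiguity set, the existing method queries it at every vertex. We determine how many queries are needed. For finding an $\epsilon$-worst kernel of a given policy on $n$ states, the answer is $\Theta(n^k)$ whenever $\epsilon_k<\epsilon<\epsilon_{k-1}$, where

$$\epsilon_k=\frac L2\Big(\frac{\gamma r}{1-\gamma+\gamma r}\Big)^2\max_{m\in\mathbb N,\ m>k}\frac{m-k}{m(m+k)}.$$

Here $L$ is the smoothness constant, $\gamma$ is the discount factor and $r$ is the total variation radius. The upper bound is attained in polynomial time for fixed accuracy. The lower bound holds on $L_\infty$ ambiguity sets, whereas $L_1$ sets need only $\mathcal O(n)$ queries at every fixed accuracy. For finding an $\epsilon$-optimal robust policy, the exponent is $(1+o(1))(3-2\sqrt2)L/(2\epsilon)$ as $\epsilon\to0$. This leading term is the same for every positive radius, although the exponent is zero at radius zero.

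## 1 Introduction

Reinforcement learning (RL) with general utility minimizes a function $f$ of the occupancy measure, and covers exploration, imitation and convex constraints [8, 15, 23]. When $f$ is convex and $L$-smooth, its nonlinearity is cheap to handle. The Frank–Wolfe method reaches accuracy $\epsilon$ with $\mathcal O(L/\epsilon)$ gradients of $f$ and as many linear planning problems, whatever the number of states [8, 11].

Chen, Wen, Hu and Huang [4] introduced the robust version, in which the transition kernel is chosen adversarially. They proved that on an $s$-rectangular polyhedral set some vertex is a worst kernel. Their algorithm for such sets evaluates the utility and its gradient at all vertices, of which there are usually exponentially many, and they list reducing this enumeration as future work. It is not known how much of this cost belongs to the problem itself. We therefore ask:

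**Q:** *How many evaluations of the utility does robustness require, and how does this number depend on the size and shape of the ambiguity set?*

### 1.1 Our Contributions

First, we find the **exact exponent** for worst-case evaluation of a policy (Theorem 1). The query complexity is an integer power of the number $n$ of states, and the power rises by one at each of the explicit accuracies $\epsilon_0>\epsilon_1>\cdots$. With $D=\gamma r/(1-\gamma+\gamma r)$, the first steps are as follows.

| $\epsilon/(LD^2)$ | $>\frac12$ | $(\frac1{12},\frac12)$ | $(\frac3{70},\frac1{12})$ | $(\frac1{35},\frac3{70})$ |
|---|---|---|---|---|
| All polyhedral sets, or $L_\infty$ sets | $\mathcal O(1)$ | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n^3)$ |
| $L_1$ sets | $\mathcal O(1)$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

The usual approach of taking tangent planes on a sparse net does not certify these accuracies. Our algorithm combines several sparse queries into one affine lower bound, whose error is a squared bias plus **half** a variance. We then solve the corresponding sparsification problem exactly.

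Second, we separate the two standard polyhedral sets. The $L_\infty$ sets are as hard as any, while on $L_1$ sets the exponent never exceeds one (Theorem 2).

Third, we find the leading term of the exponent for global policy optimization (Theorem 3 and Corollary 1). It **does not depend on the radius**, and it exceeds the evaluation exponent by the factor $1/D^2$. The hard instances have only polylogarithmically many vertices, so faster enumeration cannot remove this cost.

### 1.2 Related Works

**Robust RL with General Utility.** The framework, the convexity of the occupancy set of a fixed policy, and the reduction to vertices are due to [4]. Liu et al. [14] study uncertainty in the utility. For linear utility, rectangular problems are solved by dynamic programming [10, 21], and the simple form of worst kernels in $L_1$ sets is well known [9, 10]. Kitamura et al. [12] show that policy optimization is NP-hard for a maximum of linear costs under rectangular uncertainty. Our lower bounds are unconditional, hold for smooth utilities, and come with matching upper bounds.

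**Sparse Approximation and Query Complexity.** Maurey's sampling argument [17] leads to approximation schemes that enumerate sparse vectors [1]; see [3] for quadratic programs over the simplex. Applied to our problem, it certifies error about $LD^2/(2k)$ with $\mathcal O(n^k)$ queries. Best $k$-term approximation [6] improves this to $LD^2/(8k)$. We show that the optimal constant tends to $(3-2\sqrt2)/2\approx0.0858$, and we determine it for every $k$. Our affine bounds are in the spirit of interpolation by smooth functions [13, 18, 20], and our sparsifier is a biased relative of the one in [19]. The lower bounds use the classical method of hiding a perturbation from the oracle [16]. Bernasconi et al. [2] prove exponential query bounds for stationary points of general minimax problems, which have no convex utility.

## 2 Robust Reinforcement Learning with a Queried Utility

**Notations.** $\Delta^{\mathcal X}$ is the probability simplex on a finite set $\mathcal X$, and $\mathcal B=\{x\ge0:\|x\|_1\le1\}$, in the dimension given by the context. $\|\cdot\|$ is the Euclidean norm and $[m]=\{1,\dots,m\}$. Inequalities, minima and positive parts of vectors are taken entrywise. A vector is $k$-sparse if it has at most $k$ nonzero entries.

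**Robust RL with General Utility.** Consider finite state and action spaces $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. A stationary policy $\pi\in(\Delta^{\mathcal A})^{\mathcal S}$ and a kernel $\xi\in(\Delta^{\mathcal S})^{\mathcal S\times\mathcal A}$ induce the occupancy measures

$$d_{\pi,\xi}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi,\xi}(s_t=s),\qquad \lambda_{\pi,\xi}(s,a)=d_{\pi,\xi}(s)\pi(a|s).$$

The problem of [4] is

$$\min_\pi\Gamma(\pi),\qquad \Gamma(\pi):=\max_{\xi\in\Xi}f(\lambda_{\pi,\xi}).\tag{1}$$

**Assumption 1.** *$f$ is convex on $\Delta^{\mathcal S\times\mathcal A}$, and $\|\nabla f(\lambda)-\nabla f(\lambda')\|\le L\|\lambda-\lambda'\|$ there.*

**Assumption 2.** *$\Xi=\times_s\Xi_s$, where each $\Xi_s\subset(\Delta^{\mathcal S})^{\mathcal A}$ is a nonempty polytope given by linear inequalities, possibly with auxiliary variables.*

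**Assumption 3.** *For a known kernel $\widehat\xi$ and a radius $r\in(0,1]$, we have $\frac12\|\xi(s,a,\cdot)-\widehat\xi(s,a,\cdot)\|_1\le r$ for all $\xi\in\Xi$ and all $s,a$.*

The first two assumptions are made in [4]. The third always holds with $r=1$.

**Query Complexity.** An algorithm knows everything except $f$. A *query* at $\lambda$ returns $f(\lambda)$ and $\nabla f(\lambda)$. We study two tasks.

- *Worst-case evaluation.* Given $\pi$, output $\xi\in\Xi$ with $f(\lambda_{\pi,\xi})\ge\Gamma(\pi)-\epsilon$.
- *Policy optimization.* Output $\pi$ with $\Gamma(\pi)\le\min_{\pi'}\Gamma(\pi')+\epsilon$.

Let $Q_{\rm eval}(n,\epsilon)$ be the least query budget with which a randomized algorithm solves the first task, with probability at least $2/3$, on every instance with $|\mathcal S|\le n$. Define $Q_{\rm opt}(n,\epsilon)$ in the same way for the second task and $|\mathcal S||\mathcal A|\le n$. Asymptotic bounds in $n$ treat $\gamma,r,L,\epsilon$ as constants.

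Our algorithms query only points of the simplex. Our hard utilities are convex and $L$-smooth on all of $\mathbb R^{\mathcal S\times\mathcal A}$, and the lower bounds allow queries anywhere in that space.

### 2.1 Examples

**Example 1: Convex Constraints and Imitation.** For a closed convex set $C$ of acceptable occupancy measures, let $f(\lambda)=\langle c,\lambda\rangle+\frac L2\operatorname{dist}(\lambda,C)^2$. A query then amounts to a projection onto $C$, as used in [15]. When $C$ is a single point, this is imitation of an expert. The hard utilities for Theorem 1 are of this penalized form.

**Example 2: $L_p$ Ambiguity Sets.** For $p\in\{1,\infty\}$ and radii $\alpha_s\ge0$, the sets considered in [4] are

$$\Xi_s=\{\xi_s\in(\Delta^{\mathcal S})^{\mathcal A}:\|\xi_s-\widehat\xi(s,\cdot,\cdot)\|_p\le\alpha_s\}.$$

### 2.2 Accuracy Thresholds

For an integer $k\ge0$, define

$$D:=\frac{\gamma r}{1-\gamma+\gamma r},\qquad \beta_k:=\max_{m\in\mathbb N,\ m>k}\frac{m-k}{m(m+k)},\qquad \epsilon_k:=\frac12LD^2\beta_k.\tag{2}$$

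The number $D$ bounds the occupancy mass that the adversary can move (Lemma 1). The sequence $\beta_k$ is strictly decreasing and begins $1,\frac16,\frac3{35},\frac2{35}$. Moreover, $k\beta_k\to3-2\sqrt2$ (Appendix I).

## 3 Worst-Case Evaluation on Polyhedral Ambiguity Set

### 3.1 Affine Bounds from Sparse Queries

Fix $\pi$. For $x\in\mathcal B\subset\mathbb R^{\mathcal S}$, define

$$g(x):=f(\lambda),\qquad\text{where }\lambda(s,a)=\Big(x_s+\frac{1-\mathbf 1^\top x}{|\mathcal S|}\Big)\pi(a|s).\tag{3}$$

The expression in parentheses is the orthogonal projection of $x$ onto the hyperplane $\mathbf 1^\top x=1$. Thus $x\mapsto\lambda$ is affine, is $1$-Lipschitz, and takes values in the simplex. It follows that $g$ is convex and $L$-smooth, and one query of $f$ answers one query of $g$. Also, $g(d_{\pi,\xi})=f(\lambda_{\pi,\xi})$.

A *probe* is a finitely supported random vector $y\in\mathcal B$ whose mass $\|y\|_1$ is constant. Write $\bar y=\mathbb Ey$ and $\operatorname{Var}(y)=\mathbb E\|y-\bar y\|^2$. Define

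$$e(y,x):=\|\bar y-x\|^2+\tfrac12\operatorname{Var}(y),\tag{4}$$

$$\ell_y(x):=\mathbb E\Big[g(y)+\Big\langle\nabla g(y),\,x-\frac{y+\bar y}2\Big\rangle\Big]-\frac L8\operatorname{Var}(y).\tag{5}$$

The function $\ell_y$ is affine, and it is determined by queries on the support of $y$.

**Proposition 1** (Affine Bound from a Probe)**.** *Let $g$ be convex and $L$-smooth on $\mathcal B$. For every probe $y$ and every $x\in\mathcal B$ with $x\ge\bar y/2$,*

$$\ell_y(x)\le g(x)\le\ell_y(x)+\frac L2e(y,x).\tag{6}$$

**Remark:** A tangent plane at a random point $y$ would be charged the full variance. Halving it is what lowers the exponent.

**Proposition 2** (Sharp Sparsification)**.** *For every $x\in\mathcal B$ and $k\ge0$ there is a probe $y$ with $e(y,x)\le\beta_k\|x\|_1^2$ and the following properties.*

1. *Every realization is $k$-sparse and satisfies $y\le2x$ and $\|y\|_1\le\|x\|_1$.*
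2. *All realizations have the same multiset of nonzero entries.*
3. *The realizations use at most $3k$ coordinates in total.*

We next pass to a finite family that does not depend on $x$. Fix an integer $q\ge1$. A *grid vector* is a nonnegative vector with entries in $q^{-1}\mathbb Z$. For $u\ge0$, let $\mathcal P(u)$ consist of the probes that are uniform on a list $b+y^1,\dots,b+y^q$ such that

- $b\le u$ is a grid vector, and
- $y^1,\dots,y^q$ are $k$-sparse grid vectors that together use at most $3k$ coordinates.

**Proposition 3** (A Finite Family of Probes)**.** *Let $u,x\in\mathcal B\subset\mathbb R^n$. Some $y\in\mathcal P(u)$ satisfies $x\ge\bar y/2$ and*

$$e(y,x)\le\beta_k\|(x-u)_+\|_1^2+6/\sqrt q.\tag{7}$$

*The family has $\mathcal O_{k,q}(n^{3k})$ members, whose supports contain at most $2^q[(q+1)n]^k$ points in total.*

**Algorithm 1** Worst-Case Evaluation by Sparse Probes

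1. **Input:** a policy $\pi$ and integers $k\ge0$, $q\ge1$.
2. Compute $\widehat d=d_{\pi,\widehat\xi}$.
3. Query $g$ once at each support point of the probes in $\mathcal P(\widehat d)$.
4. For each $y\in\mathcal P(\widehat d)$, maximize $\ell_y(d_{\pi,\xi})$ over $\xi\in\Xi$ subject to $d_{\pi,\xi}\ge\bar y/2$. This is a linear program by Lemma 2. Skip it if it is infeasible.
5. **Output:** a kernel attaining the largest value in step 4.

### 3.2 Exact Query Complexity

For the lower bound, let $m>k$ attain $\beta_k$, and put $\tau=1/(m+k)$. Fix $\eta\in(0,1/2)$ and an integer $N\ge1$. For $T\in[N]^m$, define the following subsets of $\mathbb R^{[m]\times[N]}$:

$$C=\{c:0\le c\le\tau\mathbf 1,\ \|c\|_1\le1\},\qquad C_T=\Big\{c\in C:\sum_{i=1}^mc_{i,T_i}\le k\tau+\eta\Big\}.$$

The functions

$$h=\tfrac12\operatorname{dist}(\cdot,C)^2,\qquad h_T=\tfrac12\operatorname{dist}(\cdot,C_T)^2\tag{8}$$

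are convex and $1$-smooth. Let $x_T$ equal $1/m$ at the coordinates $(i,T_i)$ and zero elsewhere. Put $h_0=k^2/[2m(m+k)^2]$.

**Proposition 4** (Hidden Maximizer)**.** *The functions (8) have the following properties.*

1. *$h(x)\le h_0$ for every $x\in\mathcal B$ with $\|x\|_\infty\le1/m$.*
2. *$h_T(x_T)\ge h_0+\beta_k/2-\eta$.*
3. *Fix any $x\in\mathbb R^{[m]\times[N]}$ and draw $T$ uniformly. The probability that $h_T$ and $h$ differ at $x$, in value or in gradient, is at most $2^m(m/(\eta N))^{k+1}$.*

**Theorem 1** (Exact Exponent for Worst-Case Evaluation)**.** *Suppose Assumptions 1–3 hold, and let $k\ge0$.*

1. *Algorithm 1 makes at most $2^q[(q+1)|\mathcal S|]^k$ queries and solves $\mathcal O_{k,q}(|\mathcal S|^{3k})$ linear programs. Its output satisfies $f(\lambda_{\pi,\xi})\ge\Gamma(\pi)-\epsilon_k-3L/\sqrt q$.*
2. *If $\epsilon<\epsilon_k$, then $Q_{\rm eval}(n,\epsilon)=\Omega(n^{k+1})$, even for one action and an $L_\infty$ ambiguity set.*

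*Hence $Q_{\rm eval}(n,\epsilon)=\mathcal O(1)$ for $\epsilon>\epsilon_0$, and*

$$Q_{\rm eval}(n,\epsilon)=\Theta(n^k)\qquad\text{for }\epsilon_k<\epsilon<\epsilon_{k-1},\ k\ge1.\tag{9}$$

**Remark:** Algorithm 1 is deterministic and chooses all its queries in advance. Thus neither randomization nor adaptivity improves the exponent.

**Technical Novelty.** The hardest occupancy measures put the displaced mass on about $(1+\sqrt2)k$ unknown states, while each query can guess only $k$ of them. A probe combines many such partial guesses. This is why the algorithm has many more affine bounds than queries. Proposition 4 shows that no other way of combining the answers does better.

### 3.3 Linear Complexity on $L_1$ Ambiguity Set

**Theorem 2** (Worst-Case Evaluation on $L_1$ Sets)**.** *Suppose Assumption 1 holds and $\Xi$ is an $L_1$ ambiguity set with all $\alpha_s\le2r$. For any $\epsilon>0$, worst-case evaluation can be solved with at most*

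$$|\mathcal S|\cdot2^{\lceil L/(2\epsilon)\rceil/(1-D)}$$

*queries and as many robust evaluations of linear costs. On this class, the query complexity is $\mathcal O(1)$ for $\epsilon>\epsilon_0$ and $\Theta(n)$ for every $\epsilon\in(0,\epsilon_0)$.*

**Remark:** In an $L_1$ set, some worst kernel sends all displaced probability to one state. Once that state is guessed, the states with large occupancy lie in a known set of bounded size. An $L_\infty$ constraint can force the adversary to use many destinations.

## 4 Global Policy Optimization

Theorem 1 says that a small radius makes evaluation cheap. At high accuracy, optimization does not benefit in the same way.

**Theorem 3** (Query Complexity of Policy Optimization)**.** *Fix any $\gamma\in(0,1)$ and $r\in(0,1]$. Suppose Assumptions 1–3 hold, and let $k\ge1$.*

1. *If $\epsilon>L\beta_k/2$, then $Q_{\rm opt}(n,\epsilon)=\mathcal O(n^k)$.*
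2. *If $0<\epsilon<L\beta_k/2-64L/(\gamma^2rk^{3/2})$, then $Q_{\rm opt}(n,\epsilon)=\Omega\big((n/\log n)^{k+1}\big)$. This holds for ambiguity sets with only $(\log n)^{\mathcal O(k)}$ vertices.*

**Proof Sketch of Theorem 3 and Technical Novelty.** The upper bound learns $f$ on the whole simplex with probes. For the lower bound, replacing $h_T$ by $\frac12\|\cdot\|^2-h_T$ preserves convexity and smoothness, and makes $x_T$ a hidden good point among deterministic policies. Without ambiguity, the agent would do better still by randomizing.

To prevent this, we encode each action by an error-correcting code. The adversary may divert a small amount of probability to a state at which the agent has to repeat one bit of its previous action. Deterministic choices can pass every such test, while substantially randomized ones fail some test. All failures are collected in two common states. The penalty therefore does not shrink with $k$, whereas the gain from randomizing is $\mathcal O(L/k)$. Any positive radius suffices once $k$ is large.

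**Corollary 1** (Asymptotic Exponents)**.** *Let $\kappa=(3-2\sqrt2)/2$, and fix $\gamma$ and $r>0$. As $\epsilon/L\to0$, the lower and upper limits as $n\to\infty$ of*

$$\frac{\log Q_{\rm eval}(n,\epsilon)}{\log n}\quad\text{are}\quad\frac{\kappa LD^2}{\epsilon}+\mathcal O(1),$$

*and those of*

$$\frac{\log Q_{\rm opt}(n,\epsilon)}{\log n}\quad\text{are}\quad\frac{\kappa L}{\epsilon}+\mathcal O\big(\sqrt{L/\epsilon}\big).$$

**Remark:** Let $V(\Xi)$ be the vertex set. By Theorem 3, no algorithm solves (1) with $|V(\Xi)|\cdot\operatorname{poly}(|\mathcal S||\mathcal A|,1/\epsilon)$ queries under Assumptions 1–3. So a global rate of the form stated in [4, Theorem 3] cannot hold on this class with constants polynomial in $|\mathcal S||\mathcal A|$. The direction constructed in the proof of [4, Proposition 7] depends on the kernel, while that rate needs one direction for all nearly worst kernels. We use neither statement.

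## 5 Conclusion

We determined the exact polynomial degree of worst-case evaluation for smooth convex utilities, at every accuracy other than the thresholds themselves. The degree is unbounded on $L_\infty$ sets and at most one on $L_1$ sets. For policy optimization, we determined the leading term of the degree and showed that it does not depend on the positive radius.

The constants in our upper bounds are large, and the upper bound for policy optimization concerns queries only, not running time. The lower bounds do not apply to algorithms that are given a formula for the utility. Open directions include the behavior at $\epsilon=\epsilon_k$ and the optimization exponent on $L_1$ sets.

## References

[1] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.

[2] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. *ArXiv:2605.13806*, 2026.

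[3] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24, 2002.

[4] Z. Chen, Y. Wen, Z. Hu, and H. Huang. Robust reinforcement learning with general utility. In *NeurIPS*, 2024.

[5] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[6] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[7] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31, 1952.

[8] E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. In *ICML*, 2019.

[9] C. P. Ho, M. Petrik, and W. Wiesemann. Partial policy iteration for $L_1$-robust Markov decision processes. *JMLR*, 22, 2021.

[10] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

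[11] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[12] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. *ArXiv:2604.21177*, 2026.

[13] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

[14] Z. Liu, F. Wu, B. Summa, and Z. Zheng. Robust general utility for reinforcement learning. *ArXiv:2608.03562*, 2026.

[15] S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire. Reinforcement learning with convex constraints. In *NeurIPS*, 2019.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

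[18] A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

[19] J. Wangni, J. Wang, J. Liu, and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. In *NeurIPS*, 2018.

[20] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

[21] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1), 2013.

[22] A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, 1977.

[23] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. In *NeurIPS*, 2020.

# Appendix

## A Supporting Lemmas

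**Lemma 1.** *Under Assumption 3, $\|(d_{\pi,\xi}-d_{\pi,\widehat\xi})_+\|_1\le D$ for every $\pi$ and $\xi\in\Xi$.*

*Proof.* Couple the two chains so that they start together and, while together, separate with probability at most $r$ per step. Their laws at time $t$ have total variation distance at most $1-(1-r)^t$. Averaging over $t$ gives the bound

$$(1-\gamma)\sum_{t\ge0}\gamma^t[1-(1-r)^t]=1-\frac{1-\gamma}{1-\gamma+\gamma r}=D.\qquad\square$$

The next lemma is the usual occupancy linear program [5], written for the adversary. It also recovers the convexity proved in [4, Proposition 5].

**Lemma 2.** *Under Assumption 2, a vector $d\ge0$ equals $d_{\pi,\xi}$ for some $\xi\in\Xi$ if and only if there are $\nu_s\in d(s)\Xi_s$ such that*

$$d(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}\pi(a|s)\nu_s(a,s')\quad\text{for all }s'.\tag{10}$$

*These conditions form a linear system of polynomial size, and $\xi$ can be read off from a solution.*

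*Proof.* Given $\xi$, take $\nu_s=d(s)\xi_s$. Conversely, set $\xi_s=\nu_s/d(s)$ if $d(s)>0$, and choose any $\xi_s\in\Xi_s$ otherwise. Then (10) is the flow equation of $(\pi,\xi)$, whose unique solution is $d_{\pi,\xi}$. Since $\Xi_s$ is bounded and nonempty, multiplying the right sides of its inequalities by $d(s)$ describes $d(s)\Xi_s$, including when $d(s)=0$. $\square$

The last lemma is the standard averaging argument for randomized algorithms [22].

**Lemma 3.** *Let $f_*$ and a random utility $f_T$ be defined on the same MDP. Suppose that:*

1. *At each fixed point, their query answers differ with probability at most $p$.*
2. *Each possible output $o$ has an associated point $\lambda(o)$, independent of $T$, such that $o$ is incorrect for $f_T$ whenever $f_T(\lambda(o))=f_*(\lambda(o))$.*

*Then an algorithm that succeeds with probability at least $2/3$ on every $f_T$ needs at least $2/(3p)-1$ queries.*

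*Proof.* Fix the random bits of an algorithm with budget $Q$, and run it on $f_*$. Its queries and the point associated with its output give at most $Q+1$ points that do not depend on $T$. With probability at least $1-(Q+1)p$, the answers of $f_T$ and $f_*$ agree at all of them. In that event, the run on $f_T$ is identical and its output is incorrect. Averaging over the random bits gives $(Q+1)p\ge2/3$. $\square$

## B Proof of Proposition 1

Let $z=x+(y-\bar y)/2$. Since $x\ge\bar y/2$, we have $z\ge0$. Since $y$ has constant mass, $\|z\|_1=\|x\|_1$. Hence $z\in\mathcal B$ and $\mathbb Ez=x$. Convexity and smoothness around $x$ give

$$0\le\mathbb Eg(z)-g(x)\le\frac L2\mathbb E\|z-x\|^2=\frac L8\operatorname{Var}(y).\tag{11}$$

Next, $z-y=x-(y+\bar y)/2=(x-\bar y)-(y-\bar y)/2$. Convexity and smoothness around $y$, together with (5), give

$$0\le\mathbb Eg(z)-\ell_y(x)-\frac L8\operatorname{Var}(y)\le\frac L2\mathbb E\|z-y\|^2=\frac L2\|x-\bar y\|^2+\frac L8\operatorname{Var}(y).\tag{12}$$

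The upper bound in (11) and the lower bound in (12) yield $g(x)\ge\ell_y(x)$. The other two bounds yield

$$g(x)\le\ell_y(x)+\frac L2\|x-\bar y\|^2+\frac L4\operatorname{Var}(y).\qquad\square$$

## C Proof of Proposition 2

If $k=0$, take $y=0$ and use $\beta_0=1$. If $x$ is $k$-sparse, take $y=x$. Assume now that $k\ge1$ and that $x$ has more than $k$ nonzero entries. We first prove everything except item 3.

**Construction.** For $t>0$, let

$$p_i=\min\{1,(x_i/t-1)_+\}.$$

The sum of the $p_i$ is continuous in $t$. It exceeds $k$ for small $t$ and vanishes for large $t$. Choose $t$ so that the sum equals $k$.

The vertices of the polytope $\{p\in[0,1]^n:\sum_ip_i=k\}$ are indicator vectors of $k$-sets. So there is a random $k$-set $I$ with $\mathbb P(i\in I)=p_i$. Set

$$y_i=\max\{x_i,2t\}\,\mathbb 1\{i\in I\}.$$

Every index with $x_i\ge2t$ is always selected, and every other selected entry equals $2t$. This proves item 2. A selected index has $x_i>t$, so $y\le2x$. For $t<x_i<2t$ we have $\bar y_i=2(x_i-t)\le x_i$, and at all other indices $\bar y_i\in\{0,x_i\}$. Hence $\|y\|_1=\|\bar y\|_1\le\|x\|_1$, which proves item 1.

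**Error.** The desired bound is homogeneous, so rescale to $t=1$. A coordinate with $x_i<1$ contributes $x_i^2$ to $e(y,x)$. A coordinate with $1\le x_i\le2$ has $x_i=1+p_i$ and contributes

$$(1-p_i)^2+2p_i(1-p_i)=1-p_i^2.$$

A coordinate with $x_i>2$ contributes zero, which also equals $1-p_i^2$.

Let $m_0\ge k$ be the number of coordinates with $x_i\ge1$. Their total mass is at least $m_0+k$. Write the mass of the other coordinates as $j+\theta$, with $j$ an integer and $0\le\theta<1$. These entries lie in $[0,1]$, so their squares sum to at most $j+\theta^2$.

Put $m=m_0+j$. By Cauchy–Schwarz, $\sum_ip_i^2\ge k^2/m_0\ge k^2/m$. Therefore

$$e(y,x)\le m-\frac{k^2}m+\theta^2,\qquad\|x\|_1\ge m+k+\theta.$$

It remains to prove that

$$\sqrt{m-k^2/m+\theta^2}\le\sqrt{\beta_k}\,(m+k+\theta)\qquad\text{for }0\le\theta\le1.\tag{13}$$

The left side is convex in $\theta$ and the right side is affine, so it suffices to check the endpoints. At $\theta=0$, inequality (13) says $(m-k)/[m(m+k)]\le\beta_k$, which holds by (2). At $\theta=1$, it follows from the case $\theta=0$ with $m+1$ in place of $m$, because $m+1-k^2/m\le m+1-k^2/(m+1)$.

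**Support.** Apply the construction only to the $3k$ largest entries of $x$. Let their mass be $A$, and let the remaining mass be $B$. Each remaining entry is at most $A/(3k)$. Taking $m=2k$ in (2) gives $\beta_k\ge1/(6k)$. The total error is thus at most

$$\beta_kA^2+\frac{AB}{3k}\le\beta_k(A^2+2AB)\le\beta_k\|x\|_1^2.\qquad\square$$

## D Proof of Proposition 3

Let $\lfloor\cdot\rfloor_q$ round each entry down to a multiple of $1/q$. Apply Proposition 2 to $(x-u)_+$ to obtain $y'$, and set

$$y^\circ=\min(x,u)+y',\qquad \widetilde y=\lfloor\min(x,u)\rfloor_q+\lfloor y'\rfloor_q.$$

Then $y^\circ\in\mathcal B$, $y^\circ\le2x$, and $e(y^\circ,x)\le\beta_k\|(x-u)_+\|_1^2\le1$. By item 2 of Proposition 2, $\widetilde y$ has constant mass.

The difference $y^\circ-\widetilde y$ has entries in $[0,2/q]$ and mass at most one. Its squared norm is therefore at most $2/q$. Note that

$$e(y,x)=\tfrac12\|\mathbb E(y-x)\|^2+\tfrac12\mathbb E\|y-x\|^2\tag{14}$$

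is the square of a norm of the random vector $y-x$, and this norm is at most the $L^2$ norm. The triangle inequality gives

$$e(\widetilde y,x)\le e(y^\circ,x)+2\sqrt{2/q}+2/q.$$

Draw $q$ independent copies of $\widetilde y$, and let $y$ be uniform on the resulting list. By (14), the expectation of $e(y,x)$ over the list is $e(\widetilde y,x)+\operatorname{Var}(\widetilde y)/(2q)$. Here $\operatorname{Var}(\widetilde y)\le1$. Since $2\sqrt2+2+\frac12<6$, some list satisfies (7). This probe belongs to $\mathcal P(u)$, and all its realizations are at most $2x$.

For the counts, the number of grid vectors below $u$ is

$$\prod_i(1+\lfloor qu_i\rfloor)\le2^{q\|u\|_1}.\tag{15}$$

There are at most $[(q+1)n]^k$ grid vectors in $\mathcal B$ that are $k$-sparse. This bounds the number of support points. A probe is specified by $b$, at most $3k$ coordinates, and $q$ grid vectors on those coordinates. This gives $\mathcal O_{k,q}(n^{3k})$ probes. $\square$

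## E Proof of Proposition 4

**Item 1.** Each vertex of $\{x\in\mathcal B:\|x\|_\infty\le1/m\}$ has at most $m$ nonzero entries, all equal to $1/m$. Replacing these entries by $\tau$ gives a point of $C$. So at every vertex

$$h\le\frac m2\Big(\frac1m-\tau\Big)^2=h_0.$$

Convexity extends the bound to the polytope.

**Item 2.** The entries of $x_T$ at the coordinates $(i,T_i)$ sum to one. Its distance from the half-space defining $C_T$ is $(1-k\tau-\eta)/\sqrt m$. Since $1-k\tau=m/(m+k)>\eta$,

$$h_T(x_T)\ge\frac1{2m}\Big(\frac m{m+k}-\eta\Big)^2\ge\frac{m^2}{2m(m+k)^2}-\eta=h_0+\frac{\beta_k}2-\eta.$$

**Item 3.** Let $c$ be the projection of $x$ onto $C$. If $c\in C_T$, it is also the projection onto $C_T$. Both functions then have value $\frac12\|x-c\|^2$ and gradient $x-c$.

If $c\notin C_T$, at least $k+1$ indices $i$ satisfy $c_{i,T_i}>\eta/m$. Since $\|c\|_1\le1$, at most $m/\eta$ entries of $c$ exceed $\eta/m$. The coordinates $T_i$ are independent and uniform on $[N]$. A union bound over sets of $k+1$ indices gives probability at most $\binom m{k+1}(m/(\eta N))^{k+1}$. $\square$

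## F Proof of Theorem 1

### F.1 Upper Bound

Let $\xi^*$ be a worst kernel, and put $d^*=d_{\pi,\xi^*}$. By Lemma 1 and Proposition 3, some $y\in\mathcal P(\widehat d)$ satisfies $d^*\ge\bar y/2$ and $e(y,d^*)\le\beta_kD^2+6/\sqrt q$. The kernel $\xi^*$ is feasible for the corresponding program. By Proposition 1, the value of that program is at least

$$\ell_y(d^*)\ge g(d^*)-\frac L2e(y,d^*)\ge\Gamma(\pi)-\epsilon_k-\frac{3L}{\sqrt q}.$$

By the first inequality in (6), the utility of the output is at least the largest program value. The counts follow from Proposition 3.

### F.2 Lower Bound

Choose $\eta\in(0,1/2)$ with $\epsilon<LD^2(\beta_k/2-\eta)$, and use the notation of Proposition 4.

**The MDP.** There is one action, so we identify $\lambda$ with $d$. The states are a set $H$ of $m$ home states and $mN$ targets indexed by $[m]\times[N]$.

- The initial distribution is uniform on $H$.
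- From each home state, the nominal transition is uniform on $H$, and the $L_\infty$ radius is $r/m$.
- Targets are absorbing and have radius zero.

Only the $m$ home entries of a row can decrease, each by at most $r/m$. Thus Assumption 3 holds.

**The utilities.** Let $x$ be the restriction of $d/D$ to the targets, and let $\theta=\sum_{s\in H}d(s)/(1-D)$. Define

$$f_*(d)=LD^2[h(x)+1-\theta],\qquad f_T(d)=LD^2[h_T(x)+1-\theta].\tag{16}$$

Both functions are convex and $L$-smooth on the whole space.

Consider any $\xi\in\Xi$. Lemma 1 gives $\|x\|_1\le1$ and $\theta\ge1$. The flow equation at a target $j$, together with $\gamma r/(1-\gamma)=D/(1-D)$, gives

$$d(j)\le\frac\gamma{1-\gamma}\cdot\frac rm\sum_{s\in H}d(s)=\frac{D\theta}m.$$

Hence item 1 of Proposition 4 applies to $x/\theta$. Since $0\in C$, we have $\|\nabla h(z)\|=\operatorname{dist}(z,C)\le1$ on $\mathcal B$. Therefore

$$h(x)\le h(x/\theta)+\|x-x/\theta\|\le h_0+\theta-1.$$

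It follows that

$$f_*(d_{\pi,\xi})\le LD^2h_0\qquad\text{for every }\xi\in\Xi.\tag{17}$$

Now take the kernel that, in every home row, subtracts $r/m$ from each home entry and adds $r/m$ to each target $(i,T_i)$. It belongs to $\Xi$, and it gives $\theta=1$ and $x=x_T$. By item 2 of Proposition 4,

$$\max_{\xi\in\Xi}f_T(d_{\pi,\xi})>LD^2h_0+\epsilon.\tag{18}$$

By (17) and (18), an output $\xi$ is incorrect for $f_T$ whenever $f_T$ and $f_*$ agree at $d_{\pi,\xi}$. Lemma 3 and item 3 of Proposition 4 give a lower bound of $\Omega(N^{k+1})$ queries. Since $|\mathcal S|=m(N+1)$, this proves item 2 of the theorem.

Finally, (9) follows from item 1 with $q$ large and item 2 with $k-1$ in place of $k$. $\square$

## G Proof of Theorem 2

**A worst kernel with one destination.** Let $\xi^*$ be a worst kernel, and put $c=\nabla f(\lambda_{\pi,\xi^*})$. By convexity, every maximizer of $\langle c,\lambda_{\pi,\xi}\rangle$ is also a worst kernel for $f$.

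We use the following fact about $s$-rectangular sets [21]. The equation

$$V(s)=\max_{\xi_s\in\Xi_s}\sum_a\pi(a|s)\big[c(s,a)+\gamma\langle\xi_s(a,\cdot),V\rangle\big]\tag{19}$$

has a unique solution, and any kernel attaining all these maxima maximizes $\langle c,\lambda_{\pi,\xi}\rangle$.

Take such a kernel $\xi$ and a state $j\in\arg\max_sV(s)$. Let $\mathbf e_j$ be the unit vector at $j$. Replace each row by

$$\xi'(s,a,\cdot)=\min\big(\xi(s,a,\cdot),\widehat\xi(s,a,\cdot)\big)+\big\|(\xi(s,a,\cdot)-\widehat\xi(s,a,\cdot))_+\big\|_1\,\mathbf e_j.$$

This does not increase the $L_1$ distance from the nominal row, and it does not decrease the inner product with $V$. Hence $\xi'\in\Xi$ also attains the maxima in (19), so it is a worst kernel for $f$. Moreover, $\xi'(s,a,\cdot)\le\widehat\xi(s,a,\cdot)+r\mathbf e_j$.

**A known upper bound on its occupancy.** Let $\widehat P$ be the state transition matrix of $(\pi,\widehat\xi)$, and let $d=d_{\pi,\xi'}$. The flow equation gives

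$$d\le(1-\gamma)\rho+\gamma\widehat P^\top d+\gamma r\mathbf e_j.$$

The matrix $(I-\gamma\widehat P^\top)^{-1}$ is nonnegative, so

$$d\le u_j:=(I-\gamma\widehat P^\top)^{-1}[(1-\gamma)\rho+\gamma r\mathbf e_j],\qquad\|u_j\|_1=\frac1{1-D}.$$

**The algorithm.** Let $q=\lceil L/(2\epsilon)\rceil$. For every state $j$, query $g$ at all grid vectors $y\in\mathcal B$ with $y\le u_j$. By (15), this takes at most $|\mathcal S|2^{q/(1-D)}$ queries. Maximize each resulting tangent plane over $\{d_{\pi,\xi}:\xi\in\Xi\}$, and output a kernel with the largest tangent value.

One of the queries is $y=\lfloor d\rfloor_q$, for which

$$\|d-y\|^2\le\|d-y\|_\infty\|d-y\|_1\le1/q.$$

Its tangent plane is within $L/(2q)\le\epsilon$ of $g$ at $d$. All tangent planes lie below $g$, so the output is $\epsilon$-worst.

The bound $\mathcal O(1)$ for $\epsilon>\epsilon_0$ follows from Theorem 1. For $\epsilon<\epsilon_0$, use Appendix F.2 with $k=0$ and $m=1$. The nominal home row is then a point mass. Within the simplex, its $L_\infty$ ball of radius $r$ equals its $L_1$ ball of radius $2r$. This gives the lower bound $\Omega(n)$. $\square$

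## H Proof of Theorem 3

### H.1 Upper Bound

Extend $f$ to $\mathcal B\subset\mathbb R^{\mathcal S\times\mathcal A}$ by composing it with the orthogonal projection onto $\mathbf 1^\top x=1$. Use this extension as $g$ in (5). Query the support points of $\mathcal P(0)$, and define

$$\underline f(\lambda)=\max\{\ell_y(\lambda):y\in\mathcal P(0),\ \lambda\ge\bar y/2\}.$$

By Propositions 1 and 3, this uses $\mathcal O(n^k)$ queries, and

$$\underline f\le f\le\underline f+\epsilon'\quad\text{on }\Delta^{\mathcal S\times\mathcal A},\qquad\epsilon'=L\beta_k/2+3L/\sqrt q.$$

Choose $q$ so that $\epsilon'<\epsilon$. The function $\pi\mapsto\sup_\xi\underline f(\lambda_{\pi,\xi})$ is now known, and it lies between $\Gamma-\epsilon'$ and $\Gamma$. Any policy within $\epsilon-\epsilon'$ of its infimum is $\epsilon$-optimal for (1).

### H.2 The Hard Instance

Use $m,\tau,h,h_T$ from Proposition 4, and put $\delta_0=64/(\gamma^2r\sqrt m)$. Since $m>k$, we can choose $\eta\in(0,1/2)$ such that

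$$\epsilon<L(\beta_k/2-\eta-\delta_0/m).\tag{20}$$

By the Gilbert bound [7], there is a code $w:[N]\to\{0,1\}^J$ with $J=\mathcal O(\log N)$ in which distinct words differ in at least $J/4$ positions.

**The MDP.** The action set is $[N]$. The states are $u_i$ for $i\in[m]$, $v_{ij}$ for $(i,j)\in[m]\times[J]$, and three absorbing states $z_+,z_-,z_0$. The initial distribution is uniform on the $u_i$.

- At $v_{ij}$, action $a$ leads to $z_-$ if $w_j(a)=1$, and to $z_0$ otherwise.
- At $u_i$, the nominal transition is a self-loop for every action.
- For $j\in[J]$ and $b\in\{0,1\}$, the *test* $(j,b)$ at $u_i$ changes only the rows of actions with $w_j(a)=b$. These rows go to $v_{ij}$ with probability $r/2$, go to $z_+$ with probability $b\gamma r/2$, and otherwise stay at $u_i$.

Let $\Xi_{u_i}$ be the convex hull of the nominal transition and the $2J$ tests. No other state is uncertain. Assumptions 2 and 3 hold, there are at most $(2J+1)^m$ vertices, and $|\mathcal S||\mathcal A|=\mathcal O(N\log N)$. Also $m\le1/\beta_k\le6k$, so the number of vertices is $(\log n)^{\mathcal O(k)}$.

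**The utilities.** Define

$$\widetilde h(x)=\tfrac12\|x\|^2-h(x)=\max_{c\in C}\big[\langle c,x\rangle-\tfrac12\|c\|^2\big],\tag{21}$$

and define $\widetilde h_T$ in the same way from $C_T$. Both functions are convex. Their gradients are projections, so they are $1$-smooth. They are nonnegative and entrywise nondecreasing, because $C$ and $C_T$ contain zero and lie in the nonnegative orthant.

Write $x_{i,a}=\lambda(u_i,a)$, and put

$$R(\lambda)=\tfrac14[\lambda(z_+,1)-\lambda(z_-,1)]^2+\sum_{a\ne1}[\lambda(z_+,a)+\lambda(z_-,a)],$$

$$f_*=L[\widetilde h(x)+R],\qquad f_T=L[\widetilde h_T(x)+R].$$

The two terms use disjoint coordinates, so both utilities are convex and $L$-smooth.

Let $Z=d(z_+)-d(z_-)$. On the simplex, $Z$ and $\lambda(z_+,1)-\lambda(z_-,1)$ lie in $[-1,1]$, and they differ by at most the sum in $R$. Consequently,

$$R(\lambda)\ge Z^2/4.\tag{22}$$

Fix a policy. Let $p_{ij}(b)$ be the probability that its action at $u_i$ has $j$-th bit $b$. Let $p'_{ij}$ be the probability that its action at $v_{ij}$ has $j$-th bit one. If a kernel gives weight $\omega_{ijb}$ to the test $(j,b)$ at $u_i$, the flow equations at $v_{ij}$, $z_+$ and $z_-$ yield

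$$Z=\frac{\gamma^2r}{2(1-\gamma)}\sum_{i,j,b}d(u_i)\,\omega_{ijb}\,p_{ij}(b)\,(b-p'_{ij}).\tag{23}$$

No other state leads to $u_i$, so

$$(1-\gamma)/m\le d(u_i)\le1/m.\tag{24}$$

### H.3 A Good Policy for $f_T$

Let $\pi_T$ play $T_i$ at $u_i$ and at every $v_{ij}$, and play action $1$ at the absorbing states. Whenever $p_{ij}(b)>0$, we have $b=w_j(T_i)=p'_{ij}$. By (23), $Z=0$ for every kernel, and hence $R=0$. By (24), $x\le x_T$.

Put

$$h_1=\frac1{2m}-h_0=\tau-\frac{m\tau^2}2.$$

Monotonicity of $\widetilde h_T$ and item 2 of Proposition 4 give

$$\max_{\xi\in\Xi}f_T(\lambda_{\pi_T,\xi})\le L\widetilde h_T(x_T)\le L(h_1-\beta_k/2+\eta).\tag{25}$$

### H.4 A Bad Kernel for Every Policy

We show that every policy $\pi$ has a kernel $\xi(\pi)$, independent of $T$, with

$$f_*(\lambda_{\pi,\xi(\pi)})\ge L(h_1-\delta_0/m).\tag{26}$$

Let $\delta_i=1-\sum_a\pi(a|u_i)^2$ be the probability that two independent actions at $u_i$ differ. Let $\delta$ be the average of the $\delta_i$.

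**(Case 1): $\delta<\delta_0$.** Take the nominal kernel, so that $x_{i,a}=\pi(a|u_i)/m$. A most likely action $a_i$ at $u_i$ has probability at least $1-\delta_i$. In (21), choose $c$ equal to $\tau$ at the coordinates $(i,a_i)$ and zero elsewhere. Then

$$\widetilde h(x)\ge\tau(1-\delta)-m\tau^2/2\ge h_1-\delta_0/m.$$

Since $R\ge0$, this proves (26).

**(Case 2): $\delta\ge\delta_0$.** By the distance of the code, each $i$ has a position $j_i$ at which the words of two independent actions differ with probability at least $\delta_i/4$. Write $p_i=p_{ij_i}(1)$ and $p_i'=p'_{ij_i}$. Then $2p_i(1-p_i)\ge\delta_i/4$, so

$$p_i(1-p_i')+(1-p_i)p_i'\ge\min\{p_i,1-p_i\}\ge\delta_i/8.$$

Consider the kernel that uses the tests $(j_i,1)$ for all $i$, and the kernel that uses the tests $(j_i,0)$ for all $i$. By (23) and (24), they respectively give

$$Z\ge\frac{\gamma^2r}{2m}\sum_ip_i(1-p_i'),\qquad -Z\ge\frac{\gamma^2r}{2m}\sum_i(1-p_i)p_i'.$$

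The right sides sum to at least $\gamma^2r\delta/16$. So one of the two kernels has

$$|Z|\ge\gamma^2r\delta/32\ge2/\sqrt m.$$

For that kernel, (22) and $\widetilde h\ge0$ give $f_*\ge L/m\ge Lh_1$. This proves (26).

### H.5 Obtain the Lower Bound

By (20), (25) and (26), a policy $\pi$ is not $\epsilon$-optimal for $f_T$ whenever $f_T$ and $f_*$ agree at $\lambda_{\pi,\xi(\pi)}$. Since $f_T-f_*=-L(h_T-h)$, item 3 of Proposition 4 bounds the probability that their answers differ at any fixed point. Lemma 3 gives $\Omega(N^{k+1})$ queries. Taking $N=\Theta(n/\log n)$ completes the proof. $\square$

## I Proof of Corollary 1

For $k\ge1$, we have $k\beta_k=\max_{m>k}\varphi(k/m)$, where $\varphi(p)=p(1-p)/(1+p)$. On $[0,1]$, this smooth function attains its maximum $3-2\sqrt2$ at the interior point $\sqrt2-1$. Choosing $m$ nearest to $(1+\sqrt2)k$ gives

$$\frac\kappa k-\mathcal O(k^{-3})\le\frac{\beta_k}2\le\frac\kappa k.\tag{27}$$

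By (27), the least $k$ with $\epsilon_k<\epsilon$ and the largest $k$ with $\epsilon_k>\epsilon$ are both $\kappa LD^2/\epsilon+\mathcal O(1)$. The claim for evaluation follows from Theorem 1.

For optimization, put $K=\kappa L/\epsilon$. Item 1 of Theorem 3 applies with $k=\lfloor K\rfloor+1$. For a constant $c>0$, take $k=\lfloor K-c\sqrt K\rfloor$. Then (27) gives

$$L\beta_k/2-\epsilon\ge c\kappa LK^{-3/2}-\mathcal O(LK^{-3}).$$

If $c>64/(\kappa\gamma^2r)$, item 2 of Theorem 3 applies for all large $K$. The exponent therefore lies between $K-c\sqrt K$ and $K+1$. $\square$
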